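# Continuous uniform approximation by deep networks has cubic cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a network must be if its weights depend continuously on the target function and it approximates every target nearly as well as the best network of a given size. Let the given networks have ReLU units, width $w$, depth $L$ and bounded weights. Measure error in the uniform norm, allowing a fixed factor $\kappa\in(1,2)$ and an exponentially small additive term. Then, up to logarithms, $w^2L^3$ weights are necessary and sufficient. This exceeds the VC dimension by a factor of about $L$, and at fixed width it is the cube of the original size. For every constant factor $\kappa$, about $w^2L^{2+1/\lfloor\kappa\rfloor}$ parameters are necessary. The lower bounds apply to all continuous parametric methods.

*Keywords:* Near-best approximation; Continuous selection; Deep networks; Nonlinear width; Relative entropy; Borsuk–Ulam theorem

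## 1. Introduction

The weights of an approximating network form a code for the target function, and one would like this code to vary continuously with the target. Kainen, Kůrková and Vogt [10] proved that best approximation by typical one-hidden-layer networks in $\mathscr L_p$, $1<p<\infty$, cannot be continuous. For the finite dictionaries used in digital implementations, they also excluded continuous maps that come within an additive constant, or a factor close to 1, of the best error. These results keep the size of the network fixed. As Yarotsky [18, Section 3] pointed out, they do not measure how much is lost by insisting on continuity.

The loss has been measured for smoothness classes. DeVore, Howard and Micchelli [8] showed that $N$ continuously selected parameters cannot approximate all 1-Lipschitz functions on an interval with error of smaller order than $1/N$. With discontinuous selection, ReLU networks of width $w$ and depth $L$ attain error of order $1/(w^2L^2\log w)$. See [18] for fixed width and [14] for arbitrary width and weights in $[-1,1]$. Thus, at fixed width, continuity can square the number of parameters. The quantity $w^2L^2\log w$ is, up to logarithms, the VC dimension of these networks [2].

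In this paper we compare continuous and unrestricted selection on all targets at once, in the uniform norm. We show that coming within a factor $\kappa\in(1,2)$ of the best error takes
$$w^2L^3$$
parameters, up to logarithms (Theorem 4.3). No constant factor, however large, brings the cost down to the VC dimension. On the other hand, the upper bound holds for arbitrary architectures and is almost linear in their size when the depth is small. In particular, it covers the hyperbolic tangent and Gaussian networks of [10] when their parameters are bounded. We know of no earlier polynomial upper bound for this problem, and of no lower bound beyond the one recalled above.

The upper bound rests on a width estimate. The convex hull of $M$ points in the unit ball of $\ell_\infty^Q$ can be encoded continuously, to fixed accuracy, by about $\log M\log Q$ real numbers. In Hilbert space, $O(\log M)$ linear measurements suffice [5], and Cohen et al. [7] bounded continuous widths by entropy numbers. Their extension to Banach spaces multiplies the error by a power of the number of parameters, which is too much here. We iterate an entropy-regularized projection until its image is small in the Hellinger metric, and then apply their Hilbert space argument.

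The lower bound uses curved spheres of targets. For $\kappa<2$ these are modelled on the spheres that Chornomaz, Moran and Waknine [6] associate with dual VC dimension and products of classes. For larger $\kappa$ we iterate a device from the small triangulations of projective space by Adiprasito, Avvakumov and Karasev [1]: record one entry of every block, and one block in full.

Section 2 fixes notation and lists the classical facts we use. Section 3 contains the geometric results, which do not involve networks. Section 4 realizes them by networks, and Section 5 discusses their scope.

## 2. Preliminaries

Let $\Omega=[0,1]^d$ and $X=C(\Omega)$. Unless indicated otherwise, $\|\cdot\|$ is the maximum norm, both for functions and for vectors. Write $\|f-Z\|=\inf_{z\in Z}\|f-z\|$. We put $s_+=\max(s,0)$ and $[s]_a^b=\min(\max(s,a),b)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

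An *architecture* $\mathcal A$ is a finite acyclic directed graph with $d$ input nodes and one output node. Every non-input node has a path to the output. Each such node computes an affine function of its predecessors, followed by $s\mapsto s_+$ except at the output. The $W$ coefficients, including biases, are the *weights*, and $\Phi_{\mathcal A}:\mathbb R^W\to X$ sends them to the function computed. By $Z_{w,L}$ we denote the set computed by the fully connected architecture with $L$ hidden layers of $w$ units and weights in $[-1,1]$.

Given $Z\subset X$, $\kappa\ge1$ and $\delta\ge0$, consider a continuous map $a:X\to\mathbb R^N$ and a map $\Phi:\mathbb R^N\to X$ such that
$$\|f-\Phi(a(f))\|\le\kappa\|f-Z\|+\delta\qquad\text{for all }f\in X.\tag{1}$$
The cases $\kappa=1$ and $\delta=0$ correspond to conditions (ii) and (iii) of [10], except that $\Phi$ need not take values in $Z$. Let $N_0(Z,\kappa,\delta)$ be the least possible $N$ when $\Phi$ is arbitrary. Let $N(Z,\kappa,\delta)$ be the least possible $N$ when $\Phi=\Phi_{\mathcal A}$ for an architecture with $N$ real weights. Clearly $N_0\le N$.

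Let $\Delta_M$ be the simplex of probability vectors in $\mathbb R^M$. Put
$$\sigma(v)_i=\frac{e^{v_i}}{\sum_je^{v_j}},\qquad D(\pi\|\pi')=\sum_i\pi_i\log\frac{\pi_i}{\pi_i'}.$$
We use the chain rule for the relative entropy $D$, and the following standard facts.

**(E)** We have $\|\pi-\pi'\|_1\le2\|\sqrt\pi-\sqrt{\pi'}\|_2$ and $\|\sqrt\pi-\sqrt{\pi'}\|_2^2\le D(\pi\|\pi')$. For every event $E$,
$$D(P\|P')\ge P(E)\log(1/P'(E))-\log2.$$

**(H)** (Hoeffding; see [4].) Let $\xi$ be a sum of independent centered variables ranging in intervals of lengths $l_i$. Then $\mathbb Ee^\xi\le\exp(\sum l_i^2/8)$ and $\mathbb P(|\xi|>s)\le2\exp(-2s^2/\sum l_i^2)$.

**(J)** (Johnson–Lindenstrauss [9] and Kirszbraun [11], combined as in [7].) Given at most $n$ points of a Euclidean space, $n\ge2$, there is a map $S$ from the whole space to $\mathbb R^m$, $m\le C\log n$, that is 1-Lipschitz for the Euclidean norms and satisfies $\|Su-Sv\|_2\ge\frac12\|u-v\|_2$ on the given points.

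**(B)** (Borsuk–Ulam.) A continuous map from the unit sphere of an $n$-dimensional normed space to $\mathbb R^N$, $N<n$, identifies two antipodal points.

## 3. Continuous encodings in the uniform norm

The first lemma says that centered noise in a potential changes the associated distribution only to second order.

**Lemma 3.1.** *Let $v$ be a fixed vector, and let $\xi$ be a random vector with $\mathbb E\xi_i=0$ and $\mathbb Ee^{\xi_i}\le e^s$ for every $i$. Then $\mathbb ED(\sigma(v)\|\sigma(v+\xi))\le s$.*

**Proof.** With $\mu=\sigma(v)$, the relative entropy equals $-\sum_i\mu_i\xi_i+\log\sum_i\mu_ie^{\xi_i}$. Take expectations and apply Jensen's inequality. □

We can now prove the width estimate for convex hulls.

**Theorem 3.2.** *Let $A$ be a $Q\times M$ matrix with entries in $[-1,1]$, where $M,Q\ge3$, and let $0<\eta\le\frac12$. There is a continuous map $a:\Delta_M\to\mathbb R^m$ with*
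$$m\le C\eta^{-2}\log M\,\log Q\,\log^4(\eta^{-1}\log M)$$
*such that $\|a(\lambda)-a(\lambda')\|\le1$ implies $\|A\lambda-A\lambda'\|\le\eta$.*

**Proof.** After adjoining the negatives of the rows, we may assume $\max_x(Av)_x=\|Av\|$ for all $v$. Let $\theta=\eta/56$, and let $J$ be the least positive integer with $2^{-J}\log M\le\theta^2/2$. Put
$$\gamma=\frac{\eta}{8J},\qquad \alpha=\frac{\log M}{\gamma},\qquad \beta=\frac{\log Q}{\gamma}.$$

*Step 1: a regularized projection.* Let $\upsilon\in\Delta_M$ be uniform. For $\lambda\in\Delta_M$, let $T\lambda$ minimize over $\pi\in\Delta_M$ the function
$$E_\lambda(\pi)=\frac1\beta\log\sum_x e^{\beta(A(\lambda-\pi))_x}+\frac1\alpha D(\pi\|\upsilon).$$
This function is jointly continuous and is strictly convex in $\pi$, so $T$ is well defined and continuous. Moreover,
$$\|A\lambda-AT\lambda\|\le E_\lambda(T\lambda)\le E_\lambda(\lambda)\le2\gamma.\tag{2}$$
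The minimizer has positive coordinates, because $s\log s$ has slope $-\infty$ at zero. Writing $\pi_j=T^j\lambda$, the first-order conditions give, for $1\le j\le J$,
$$\pi_j=\sigma(\alpha A^{\mathsf T}\mu_j),\qquad\text{where }\ \mu_j=\sigma\big(\beta A(\pi_{j-1}-\pi_j)\big).\tag{3}$$

*Step 2: the image of $T^J$ has a small net.* We estimate $\pi_J$ by a sampling experiment with rounds $i=0,\dots,J-1$. Put $h_i=2^{-i}\log M$. Before round $i$ we have estimates $\hat\pi_j$, $i\le j\le J$, which are functions of the previous samples alone and satisfy
$$\mathbb ED(\pi_j\|\hat\pi_j)\le h_i.\tag{4}$$
Initially every estimate is $\upsilon$. All samples below are independent.

In round $i$, first draw $k_i=\lceil\alpha\beta/h_i\rceil$ samples from each $\pi_j$, $i\le j\le J$. Let $\bar\pi_j$ be their empirical distribution. For $i<j\le J$ put $\hat\mu_j=\sigma(\beta A(\bar\pi_{j-1}-\bar\pi_j))$. Each coordinate of the error in this potential is a sum of $2k_i$ independent centered terms, ranging in intervals of length $2\beta/k_i$. By (3), (H) and Lemma 3.1,
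$$\mathbb ED(\mu_j\|\hat\mu_j)\le\beta^2/k_i\le\beta h_i/\alpha.\tag{5}$$
Next draw $k_i'=\lceil\alpha^2/h_i\rceil$ samples from each of these $\mu_j$, with empirical distribution $\bar\mu_j$. Replace $\hat\pi_j$ by $\sigma(\alpha A^{\mathsf T}\bar\mu_j)$. The same argument gives
$$\mathbb ED(\pi_j\|\hat\pi_j)\le\alpha^2/(2k_i')\le h_{i+1},$$
which is (4) for the next round.

Let $P_\lambda$ be the law of the whole sequence of samples. Define a second law $P_*$ by running the same experiment, but drawing each sample from the current estimate $\hat\pi_j$ or $\hat\mu_j$. This law does not depend on $\lambda$.

Apply the chain rule to $D(P_\lambda\|P_*)$. Since $h_i\le\alpha$ and $\alpha,\beta\ge1$, a batch from $\pi_j$ contributes at most $k_ih_i\le2\alpha\beta$ by (4). A batch from $\mu_j$ contributes at most $k_i'\beta h_i/\alpha\le2\alpha\beta$ by (5). There are at most $3J^2$ batches, so
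$$D(P_\lambda\|P_*)\le R:=6J^2\alpha\beta .$$

After the last round, the event $\|\sqrt{\pi_J}-\sqrt{\hat\pi_J}\|_2\le\theta$ has $P_\lambda$-probability at least $\frac12$, by (4), (E) and Markov's inequality. By (E), its $P_*$-probability is at least $e^{-2R}/4$. The events belonging to $\lambda$ and $\lambda'$ are disjoint when $\sqrt{T^J\lambda}$ and $\sqrt{T^J\lambda'}$ are more than $2\theta$ apart. Hence $\{\sqrt{T^J\lambda}:\lambda\in\Delta_M\}$ has a Euclidean $2\theta$-net with at most $4e^{2R}$ points.

*Step 3: the encoding.* Apply (J) to this net. It gives $S$ with
$$m\le CR\le CJ^4\eta^{-2}\log M\log Q.$$
Put $a(\lambda)=\theta^{-1}\sqrt m\,S(\sqrt{T^J\lambda})$. Suppose $\|a(\lambda)-a(\lambda')\|\le1$, and choose net points $u,u'$ within $2\theta$ of $\sqrt{T^J\lambda}$ and $\sqrt{T^J\lambda'}$. Then $\|Su-Su'\|_2\le5\theta$, so $\|u-u'\|_2\le10\theta$. By (E), $\|T^J\lambda-T^J\lambda'\|_1\le28\theta$. Together with (2), this yields
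$$\|A\lambda-A\lambda'\|\le4J\gamma+28\theta=\eta.\qquad\square$$

For near-best approximation, the error must be proportional to the distance from $Z$, which may be far smaller than the diameter of $Z$. We achieve this by encoding distribution functions. Given a finite list $Z$ in $X$ and $\delta>0$, put
$$r(f)=\|f-Z\|+\delta,\qquad \lambda_z(f)=\frac{(r(f)-\|f-z\|)_+}{\sum_{z'}(r(f)-\|f-z'\|)_+},\qquad u_f=\sum_z\lambda_z(f)z.\tag{6}$$
These depend continuously on $f$. The support of $\lambda(f)$ has diameter at most $2r(f)$, and $\|f-u_f\|\le r(f)$.

**Theorem 3.3.** *Let $0<\varepsilon,\delta\le1\le\Lambda$, and let $b$ be a positive integer with $2^b\ge\Lambda/\delta$. Let $Z$ be a list of $M\ge3$ functions on $\Omega$ that are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. There are integers*
$$\ell\le C\varepsilon^{-2}db,\qquad m\le C\varepsilon^{-2}db\,\log M\,\log^4(2\varepsilon^{-1}\log M),$$
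*a continuous map $a:X\to\mathbb R^m$, and for each $g\in X$ an average $y_g$ of $\ell$ members of $Z$, such that*
$$\|a(f)-a(g)\|\le1\quad\Longrightarrow\quad\|f-y_g\|\le(1+\varepsilon)\|f-Z\|+5\delta.$$

**Proof.** Let $\Gamma=\Omega\cap2^{-b}\mathbb Z^d$ and $\eta=\varepsilon/10$. Form a matrix with a column for each $z\in Z$ and a row for each pair $(x,\tau)$, where $x\in\Gamma$ and $\tau\in\delta\mathbb Z\cap[-\Lambda,\Lambda]$. Its entry is 1 if $z(x)\le\tau$ and 0 otherwise. The logarithm of the number of rows is $O(db)$. Let $a(f)$ consist of the encoding of $\lambda(f)$ from Theorem 3.2 and one further coordinate, $r(f)/\delta$.

Suppose $\|a(f)-a(g)\|\le1$. Then $r(g)\le2r(f)$. Fix $x\in\Gamma$ and consider the laws of $\delta\lceil z(x)/\delta\rceil$ when $z$ is drawn from $\lambda(f)$ and from $\lambda(g)$. Their distribution functions differ by at most $\eta$ everywhere.

The two laws are supported in intervals of lengths at most $2r(f)+\delta$ and $2r(g)+\delta$. These intervals intersect, since $\eta<1$, so the distribution functions agree outside their union. Integrating the difference and undoing the rounding gives
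$$|u_f(x)-u_g(x)|\le8\eta\, r(f)+\delta .$$

Now use Maurey's sampling argument [15]. Let $\ell=\lceil2\eta^{-2}\log(3|\Gamma|)\rceil$. By (H) and a union bound, some average $y_g$ of $\ell$ samples from $\lambda(g)$ is within $\eta r(g)$ of $u_g$ on $\Gamma$. Passing from $\Gamma$ to $\Omega$ costs at most $2\delta$. Thus $\|u_f-y_g\|\le\varepsilon r(f)+3\delta$, and the conclusion follows from $\|f-u_f\|\le r(f)$. □

We turn to the obstruction. The aim is a high-dimensional sphere of functions of norm $t+1$, each within distance 1 of a function with a short description.

Fix $k\ge2$ and $t\ge1$. Consider the complete $k$-ary tree of height $t$, with a variable $\xi_l\in\{-1,1\}$ at each leaf $l$. A *labelling* assigns a *penalty* in $[0,2t+1]$ to each non-root node, and also assigns one of the functions $\xi_l,-\xi_l,1$ to each leaf. Every internal node must have a child with penalty zero; we choose one and call it the *leader*. The *default* label is penalty zero, together with the function 1 at a leaf.

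The value of a leaf is its assigned function. Suppose a node has height $h\ge1$, and its children have values $v_j$ and penalties $e_j$. Put
$$U=\max_j(v_j-e_j),\qquad V=\min_j(v_j+e_j),$$
and give the node the value
$$G_h(U,V)=\tfrac12\big(U+(V-h+2)_+\big)+\tfrac12\big(V-(2-h-U)_+\big).\tag{7}$$
The function $G_h$ is nondecreasing and 1-Lipschitz in each argument. It satisfies $G_h(h,h)=h+1$ and $G_h(-V,-U)=-G_h(U,V)$. By induction, values at height $h$ lie in $[-h-1,h+1]$, and if $v$ is the value of the leader, then
$$-h\le V\le v\le U\le h.\tag{8}$$
The value of the root under a labelling $\mathcal L$ is a function $\mathrm{val}_{\mathcal L}$ on $\{-1,1\}^{k^t}$.

**Theorem 3.4.** *There is a continuous odd map $p\mapsto F_p$ from $\mathbb R^{k^t}\setminus\{0\}$ to the functions on $\{-1,1\}^{k^t}$ such that, for every $p$,*

(i) *$\|F_p\|=t+1$;*

(ii) *$\|F_p-(\mathrm{val}_{\mathcal L}-1)\|\le1$ for some labelling $\mathcal L$ with at most $3tk^{t-1}$ non-default labels.*

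**Proof.** For a node $\nu$, let $p_\nu$ be the restriction of $p$ to the leaves of its subtree. If $p_\nu\ne0$, give each child $\nu'$ the penalty $(2t+1)(1-\|p_{\nu'}\|/\|p_\nu\|)$. If $p_\nu=0$, give its children penalty zero. Assign to a leaf the function $\operatorname{sgn}(p_l)\xi_l$ if $p_l\neq0$, and 1 otherwise. Let $F_p$ be the value of the root.

By (8), a child with penalty greater than $2t$ has no effect on $U$ or $V$. A child whose block vanishes can therefore be ignored in a neighborhood of any nonzero parent block. Induction on the height shows that $F_p$ is continuous and odd in $p$. If $\xi$ agrees in sign with all nonzero coordinates of $p$, every node of height $h$ with nonzero block has value $h+1$. This proves (i).

To prove (ii), we *thin* the labelling below a node recursively.

- At height 1, keep the label of the leader and give the other leaves default labels.
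- At height $h\ge2$, keep the penalties of all children and all labels below the leader. Thin the labelling below each of the other children.

If $n_h$ bounds the number of non-default labels left below a node of height $h$, we may take $n_1=1$ and $n_h=k+2k^{h-1}+kn_{h-1}$. Hence $n_h\le3hk^{h-1}$.

It remains to show that thinning increases the value of the node by an amount in $[0,2]$. Let $v$ be the value of the leader, which does not change. At height 1, the old value is $U+V\in[v-1,v+1]$ and the new value is $v+1$.

At height $h\ge2$, induction gives $0\le U'-U\le2$ and $0\le V'-V\le2$ for the new quantities $U',V'$. In particular the value does not decrease. By (8) we also have $V'\le v\le U$, $U'\le h$ and $V\ge-h$. Consequently
$$U'+(V'-h+2)_+\le\max(U',V'+2)\le U+2,$$
$$V-(2-h-U)_+\ge\min(V,U-2)\ge V'-2.$$
Thus each of the two summands in (7) increases by at most 1. Thinning below the root gives (ii). □

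## 4. Application to neural networks

It is convenient to describe networks as *programs*. A program is a fixed sequence of instructions acting on real registers. An instruction computes an affine function of at most two registers, or the positive part of one. Maxima, minima and clipping take $O(1)$ instructions.

Represent each register by its positive and negative parts. A program with $T$ instructions then becomes a network with $O(T)$ weights, which depend continuously on the constants in the program. If it uses $R$ registers, it can also be written as a layered network of width $O(R)$ and depth $O(T)$.

We use bit extraction [3] in the Cantor form of [16,14]. The *code* of a binary string $\beta_1\dots\beta_n$ is $c=\sum_i2\beta_i3^{-i}\in[0,1]$. The operation
$$\beta\leftarrow[3c-1]_0^1,\qquad c\leftarrow3c-2\beta$$
*pops* the first bit. Repeating it $n$ times recovers the string from any point of the *Cantor interval* $[c,c+3^{-n}]$. For a bit $\beta$ and $0\le v\le\Lambda$,
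$$\beta v=(v+\Lambda(\beta-1))_+ .\tag{9}$$
In particular, a bit can select between two bounded values in $O(1)$ instructions.

We begin with the upper bound, for an arbitrary architecture.

**Theorem 4.1.** *Let $\mathcal A$ have $W$ weights, let $B\ge1$, and put $Z=\Phi_{\mathcal A}([-B,B]^W)$ and $\Lambda=\max_{z\in Z}\|z\|$. For $0<\varepsilon,\delta\le1$ and $b=\lceil\log_2(4W\Lambda/\delta)\rceil$,*
$$N(Z,1+\varepsilon,\delta)\le Cd^2\varepsilon^{-2}\,Wb^2\log^4(Wb/\varepsilon).$$

**Proof.** It suffices to obtain additive error $8\delta$, since replacing $\delta$ by $\delta/8$ adds 3 to $b$.

*Step 1: rounding and decoding.* The value $\Lambda$ is attained when all weights equal $B$ and all inputs equal 1. Comparison with that network, node by node, gives three estimates. All node values are bounded by $\Lambda$. All members of $Z$ are $\Lambda$-Lipschitz. Changing one weight by $Bs$ within $[-B,B]$ changes the output by at most $\Lambda|s|$.

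Let $Z'$ be the list of $2^{Wb}$ networks whose weights have the form $B(2\sum_{i=1}^b\beta_i2^{-i}-1)$. Every member of $Z$ is within $\delta$ of $Z'$. Apply Theorem 3.3 to $Z'$, obtaining $a$, $m$, $\ell$ and the functions $y_g$. Define $u_f$ by (6) for $Z'$, and put
$$E(f)=(1+\varepsilon)\|f-Z\|+7\delta .$$
Then $\|f-u_f\|\le E(f)$. Also $\|f-y_g\|\le E(f)$ whenever $\|a(f)-a(g)\|\le1$.

Each $y_g$ is described by $\ell Wb$ bits. There is one program with $O(\ell Wb)$ instructions, the *decoder*, that computes $y_g(x)$ from $x$ and the code of these bits. It evaluates the $\ell$ networks in turn, popping the bits of each weight and multiplying by means of (9).

*Step 2: continuously varying codes.* We use shifted cubical covers, as in dimension theory [13]. For $1\le j\le m+1$, let
$$\omega_j(f)=4(m+1)\min_{i\le m}\operatorname{dist}\Big(a_i(f)-\frac j{m+1},\ \mathbb Z\Big).$$
Each coordinate $i$ can force $\omega_j<2$ for at most one $j$. So some $j$ has $\omega_j(f)\ge2$.

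For every open unit cube of the $j$th shifted grid that meets $a(X)$, choose a function $g$ with $a(g)$ in the cube. If $a(f)$ lies in this cube, let $c_j(f)$ be $\min(1,\omega_j(f))$ times the code of $y_g$. On the boundaries of the cubes put $c_j(f)=0$. Each $c_j$ is continuous. Whenever $\omega_j(f)>1$, the number $c_j(f)$ is the exact code of a function within $E(f)$ of $f$.

*Step 3: approximation at grid points.* List the points of $\Omega\cap2^{-b}\mathbb Z^d$ lexicographically as $x^{(0)},\dots,x^{(Q-1)}$. Divide their indices among the codes by the thresholds
$$s_j(f)=-1+(Q+1)\frac{\sum_{i\le j}(\omega_i(f)-1)_+}{\sum_{i\le m+1}(\omega_i(f)-1)_+},\qquad 0\le j\le m+1.$$
These are continuous in $f$. Let $\chi(s)=[4s+\frac12]_0^1$. Given $n$ and $x^{(n)}$, the program computes
$$\sum_{j=1}^{m+1}c_j(f)\big(\chi(n-s_{j-1})-\chi(n-s_j)\big)$$
and passes it, with $x^{(n)}$, to the decoder. Call the result $Y$.

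If $n$ is at distance at least $\frac18$ from every threshold, the sum equals one $c_j(f)$ with $\omega_j(f)>1$. Then $Y=y_g(x^{(n)})$ for some $y_g$ within $E(f)$ of $f$.

Near a threshold, $Y$ may be meaningless. We repair this with one extra number per threshold:
$$v_j(f)=\sum_{n=0}^{Q-1}u_f(x^{(n)})\,\big[\,2-4|s_j(f)-n|\,\big]_0^1 .$$
This number is continuous in $f$ and bounded by $\Lambda$. It equals $u_f(x^{(n)})$ if $|s_j-n|\le\frac14$. The program stores it as a constant and computes
$$p_j=16\Lambda\big(|n-s_j|-\tfrac18\big)_+,\qquad Y^-=\max_j(v_j-p_j),\qquad Y^+=\min_j(v_j+p_j).$$
Its output is $[Y]_{Y^-}^{Y^+}$.

For each $j$, either $v_j=u_f(x^{(n)})$ or $p_j\ge2\Lambda$. Hence $Y^-\le u_f(x^{(n)})\le Y^+$. If some threshold is within $\frac18$ of $n$, both inequalities are equalities and the output is $u_f(x^{(n)})$. Otherwise the output lies between $y_g(x^{(n)})$ and $u_f(x^{(n)})$. Since $y_g$ and $u_f$ are $\Lambda$-Lipschitz, in both cases the output is within $E(f)+\delta$ of $f(x)$ whenever $\|x-x^{(n)}\|\le2^{-b}$.

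*Step 4: arbitrary inputs.* We take a median over shifted grids; compare [12]. For $0\le i\le2d$ and each coordinate $\nu$, put $s=2^bx_\nu+i/(2d+1)$. For $j=b,b-1,\dots,0$, execute
$$\beta_j\leftarrow\big[(2d+1)(s-2^j)+1\big]_0^1,\qquad s\leftarrow s-2^j\beta_j .$$
This gives the binary digits of the integer part of the initial $s$, provided its fractional part is less than $2d/(2d+1)$.

For each $\nu$, that condition fails for only one $i$. So for at least $d+1$ values of $i$ we obtain a grid point within $2^{-b}$ of $x$, together with its index, which is a linear function of the digits. Run Step 3 for all $2d+1$ values of $i$ and output the median. It is within $E(f)+\delta$ of $f(x)$.

The program has $O(d(m+\ell Wb+db))$ instructions, which is within the stated bound. Its only constants that depend on $f$ are continuous functions of the numbers $c_j(f)$, $s_j(f)$ and $v_j(f)$. □

For the lower bound, a network stores many of the short descriptions from Theorem 3.4. The first digits of its input select a description, and the remaining digits supply the variables $\xi_l$.

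**Theorem 4.2.** *For every $\kappa\ge1$ there are $c,C,\eta>0$, depending only on $\kappa$, with the following property. If $w,L\ge C$, $L\ge\log^4w$ and $0\le\delta\le\eta$, then*
$$N_0(Z_{w,L},\kappa,\delta)\ge c\,\frac{w^2L^{2+1/\lfloor\kappa\rfloor}}{\log^7(wL)} .$$

**Proof.** Put $t=\lfloor\kappa\rfloor$, and fix $\eta>0$ with $\kappa(1+\eta)+\eta<t+1$. Constants in this proof may depend on $\kappa$. For a small constant $c_0$, choose powers of two $w'$ and $T$ with
$$c_0w\le w'<2c_0w,\qquad \frac{c_0L}{\log^2(wL)}\le T<\frac{2c_0L}{\log^2(wL)}.$$
Let $k=\lfloor T^{1/t}\rfloor$. By taking $C$ large, we may assume that $k$ is large and $T\ge\log(wL)$.

*Step 1: records.* For $p\in[-1,1]^{k^t}$ put $H_p=\|p\|F_p$, with $H_0=0$. The map $p\mapsto H_p$ is continuous and odd.

The *record* of $p$ consists of $\|p\|$ and the non-default labels in Theorem 3.4(ii), each preceded by the number of its node. For $p=0$ the list is empty. Nodes are numbered in the order in which a depth-first traversal completes them. The list is sorted and padded to a common length with at least one dummy entry, whose number matches no node.

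Round $\|p\|$ and the penalties down to a fixed number of binary places. Since $t$ is fixed and the $G_h$ are Lipschitz, $O(1)$ places suffice to ensure that the rounded version $\tilde H_p$ of $\|p\|(\mathrm{val}_{\mathcal L}-1)$ satisfies
$$\|H_p-\tilde H_p\|\le1+\eta.\tag{10}$$
Each record has $s=O(k^{t-1}\log k)$ bits, and $s\le T$. Let $q$ be the largest power of two not exceeding $T/s$. An *address* is a quadruple of integers $(i,j,l,r)$ with $0\le i,j<w'$, $0\le l<T$ and $0\le r<q$. The number of addresses is $K=w'^2Tq$.

*Step 2: a sphere of targets.* Put $n=\log_2K+k^t=O(T)$. Read a string of $n$ bits as an address $\omega$ followed by a sign vector $\xi\in\{-1,1\}^{k^t}$, and let $I_{\omega,\xi}$ be its Cantor interval. Let $\tau(y)=3\min(y,1-y)$, and put
$$h(x)=\tfrac23(t+1)\big(\tau^{\circ(n+1)}(x_1)\big)_+ .$$
This continuous function vanishes unless $x_1$ is interior to one of the intervals $I_{\omega,\xi}$. It equals $t+1$ at their midpoints.

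Let $P=(p_\omega)_\omega\in\mathbb R^{Kk^t}$ satisfy $\|P\|=1$. Define
$$f_P(x)=\big[H_{p_\omega}(\xi)\big]_{-h(x)}^{h(x)}\quad\text{for }x_1\in I_{\omega,\xi},$$
and $f_P(x)=0$ elsewhere. Then $P\mapsto f_P$ is a continuous odd map into $X$, and $\|f_P\|=t+1$. Define $z_P$ in the same way from the functions $\tilde H_{p_\omega}$. Clipping is 1-Lipschitz, so (10) gives $\|f_P-z_P\|\le1+\eta$.

*Step 3: $z_P$ belongs to $Z_{w,L}$.* For each $(i,j,l)$, concatenate the $q$ corresponding records and let $c_{ijl}\in[0,1]$ be the code of this string. The network performs five operations.

(a) It computes $h(x)$ and pops the address $(i,j,l,r)$ from $x_1$. This takes $O(T)$ instructions.

(b) It computes and carries forward the indicators $e_{i'}=(1-|i-i'|)_+$ and $e'_{j'}=(1-|j-j'|)_+$ for all $i',j'<w'$. For $l'=0,\dots,T-1$, it adds to an accumulator the quantity
$$\sum_{j'}\Big(\sum_{i'}c_{i'j'l'}e_{i'}+e'_{j'}-1-|l-l'|\Big)_+ .$$
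The total is $c_{ijl}$. This takes width $O(w')$ and depth $O(T)$.

(c) It discards the first $sr$ bits of that code. It does so by $T$ conditional pops, of which the $\nu$th takes effect when the bit $[sr-\nu+1]_0^1$ equals 1.

(d) It pops the rounded norm and evaluates the tree depth first, keeping a running maximum and minimum at each height. At a leaf, it pops the corresponding sign from the remaining digits of $x_1$. To find the label of a node, it pops one list entry from a copy of the code and compares that entry's node number with the current one. On equality it uses the entry and keeps the popped copy. Otherwise it uses the default label and keeps the original code. Each node takes $O(\log k)$ instructions.

(e) It subtracts 1, multiplies by the rounded norm using (9), and clips to $[-h(x),h(x)]$.

The result equals $z_P(x)$ when $x_1$ lies in a Cantor interval. Elsewhere both vanish, because $h(x)=0$. Only (b) needs more than $O(1)$ registers. So the network has width $O(w')$, depth $L'=O(T\log T)$, and weights bounded by some $B=(wL)^{O(1)}$, $B\ge2$.

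Divide the matrix of each layer by $B$, and the biases of the $\nu$th layer by $B^\nu$. All weights now lie in $[-1,1]$, and the output has been divided by $B^{L'+1}$. A layer with two copies of the positive part of a number and two of its negative part lets us multiply that number by any factor in $[1,2]$. Thus $O(L'\log B)$ further layers restore the output. For small $c_0$, the width is at most $w$ and the depth at most $L$. After padding, $z_P\in Z_{w,L}$.

*Step 4: conclusion.* Suppose (1) holds with $N<Kk^t$. By (B), some $P$ has $a(f_P)=a(f_{-P})$. Then
$$2(t+1)=\|f_P-f_{-P}\|\le2\big(\kappa(1+\eta)+\delta\big)<2(t+1),$$
a contradiction. Therefore
$$N\ge Kk^t\ge \frac{w'^2T^2k^t}{2s}\ge c\,\frac{w^2T^{2+1/t}}{\log T},$$
which implies the stated bound. □

For factors below 2, the two bounds meet.

**Theorem 4.3.** *Fix $d\ge1$ and $1<\kappa<2$. There are $c,C,\eta>0$, depending only on $d$ and $\kappa$, such that for $w,L\ge C$, $L\ge\log^4w$ and $w^{-L}\le\delta\le\eta$,*
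$$c\,\frac{w^2L^3}{\log^7(wL)}\ \le\ N_0(Z_{w,L},\kappa,\delta)\ \le\ N(Z_{w,L},\kappa,\delta)\ \le\ C\,w^2L^3\log^6(wL).$$

**Proof.** The lower bound is Theorem 4.2. For $w\ge d$ we have $W=O(w^2L)$ and $\Lambda\le(w+1)^{L+1}$. So Theorem 4.1 applies with $\varepsilon=\kappa-1$ and $b=O(L\log w)$. □

For $Z_{w,L}$, the program in Theorem 4.1 needs only $O(w+d)$ registers. When $w$ and $d$ are fixed, the new network can therefore be taken fully connected and of bounded width. In this setting, continuity replaces depth $L$ by depth $L^3$, up to logarithms.

For the smooth one-hidden-layer networks considered in [10], the cost is almost linear.

**Corollary 4.4.** *Fix $d$ and $0<\varepsilon\le1$. Let $Z$ consist of the linear combinations of $n$ hyperbolic tangent perceptrons, or of $n$ Gaussian radial units, with all parameters in $[-B,B]$, $B\ge1$. Then for $0<\delta\le1$,*
$$N(Z,1+\varepsilon,\delta)\le Cn\log^C(3nB/\delta),$$
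*where $C$ depends only on $d$ and $\varepsilon$.*

**Proof.** Put $R=\log(3nB/\delta)$, and let $C_1$ be a large constant. After their arguments are clipped to intervals of length $O(R)$, the functions $\tanh s$ and $e^{-s}$ (for $s\ge0$) are approximated within $e^{-C_1R}$ by polynomials of degree $O(R^2)$. These polynomials, and the squares occurring in the Gaussians, can be evaluated to the same accuracy by the multiplication networks of [17]. This takes $R^{O(1)}$ weights of magnitude $\exp(R^{O(1)})$ per hidden unit.

Hence $Z$ lies within $\delta/4$ of a set to which Theorem 4.1 applies, with $W\le nR^{O(1)}$ and $\log\Lambda\le R^{O(1)}$. Apply that theorem with additive error $\delta/2$. □

## 5. Discussion

The results also compare worst-case errors. By Theorem 4.1, whatever accuracy $Z_{w,L}$ achieves on a set of targets is achieved continuously by about $w^2L^3$ weights, up to a factor $1+\varepsilon$ and an exponentially small term. The compact set $\{f_P\}$ shows that this number cannot be reduced by more than logarithms. Yet a member of $Z_{w,L}$ is specified to the same precision by only $O(w^2L^2\log w)$ bits. A continuous method can therefore need polynomially more real parameters than a discontinuous method needs bits.

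The upper bound has three limitations. It requires a bound on the weights of the given networks and a positive additive tolerance, although both enter only logarithmically. The new network is deep, even when the given networks are shallow. Finally, we prove continuity without giving a useful modulus of continuity or an efficient way to compute the weights.

We have not determined the cost for $\kappa\ge2$. There the exponent of $L$ lies between $2+1/\lfloor\kappa\rfloor$ and 3. If the lower value is correct, the cost of continuity drops at each integer value of the permitted factor.
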